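# Fully adaptive online additive smoothing: finite-sample stability of AdaSmooth and its critical thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaSmooth algorithm of Mastrototaro, Olsson and Alenlöv performs backward sampling only when the number of distinct ancestors of its $N$ particles drops below $\beta N$. Its existing stability theory is asymptotic in $N$ and leaves this rule open. We analyse the rule under the same mixing assumptions, for finite $N$ and every horizon $n$. For almost every $\beta$, the $L^q$ error is $O(\sqrt{n/N}+n\log^2(2n)/N)$. Exceptional thresholds do occur: in a two-state model with $\beta\approx0.585$ the bias has order $n/\sqrt N$, so the mean squared error grows quadratically in $n$. Replacing the number of ancestors by its one-step conditional expectation removes this defect. For every $\beta$ and all large $N$, the error is then $O(\beta^{-1/2}(\sqrt{n/N}+n/N))$, with $O(\beta n)$ backward-sampling steps on average. The leading term is sharp in $n$, $N$ and $\beta$.

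## 1. INTRODUCTION

### 1.1 Background

Let $(\mathsf X_n)_{n\ge0}$ be measurable spaces with reference measures $(\mu_n)_{n\ge 0}$. A positive probability density $\chi$ on $\mathsf X_0$ and unnormalized transition densities $\ell_n$ on $\mathsf X_n\times\mathsf X_{n+1}$ define the *joint-smoothing distributions*
$$\phi_{0:n}(x_{0:n})\propto\chi(x_0)\prod_{k=0}^{n-1}\ell_k(x_k,x_{k+1}).$$
We write $\phi_n$ for the last marginal. In a hidden Markov model, $\phi_{0:n}$ is the law of the states given the observations.

*Online additive smoothing* asks for a recursive approximation of the expectations $\phi_{0:n}h_n$, where
$$h_n(x_{0:n})=h_0(x_0)+\sum_{k=0}^{n-1}\tilde h_k(x_k,x_{k+1}).$$
Score functions and the statistics of the EM algorithm have this form. In such applications $n$ is large and the number $N$ of particles is limited, so one needs error bounds that are explicit in both.

### 1.2 Previous work

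Summing the terms of $h_n$ along the ancestral lines of a particle filter gives the *poor man's smoother*. It is cheap, but its asymptotic variance typically grows like $n^2$. Backward sampling restores linear growth. For the forward-filtering backward-smoothing and backward-simulation algorithms, Dubarry and Le Corff (2013) proved an $L^q$ bound of order $\sqrt{n/N}+n/N$.

The PaRIS of Olsson and Westerborn (2017) works online with a few backward draws per particle. Gloaguen, Le Corff and Olsson (2022) extended it to the present class of models, and Cardoso, Moulines and Olsson (2022) gave finite-sample bounds for a particle Gibbs version. Dau and Chopin (2023) proved a non-asymptotic stability theorem for a large class of backward kernels on top of the bootstrap filter. These results use selection and a non-degenerate backward step at every time.

Backward sampling is the expensive operation. Mastrototaro, Olsson and Alenlöv (2024), hereafter MOA, designed AdaSmooth to use it sparingly. Their Theorems 3.2–3.3 and Proposition 3.4 show that, for deterministic schedules with bounded gaps, the estimator is asymptotically normal with asymptotic variance $O(n)$. Their Corollary 3.7 allows adaptive selection, provided that the backward-sampling times are determined by the selection times.

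The rule that MOA recommend and simulate, their Algorithm 3, instead counts distinct ancestors. They support it by a heuristic based on the coalescent limit of Koskela et al. (2020), and they pose its analysis as an open problem. We know of no later solution.

Two other strands of work are relevant. Del Moral, Doucet and Jasra (2012) couple adaptive selection with a limiting deterministic schedule, and avoid ties between the criterion and its threshold by randomization. Kudlicka et al. (2020) show that data-dependent thresholds in rejection control can bias a likelihood estimator.

### 1.3 Our contribution

We solve the open problem under the mixing and selection assumptions of MOA.

* Theorem 3.1 upgrades their linear bound on the asymptotic variance to a finite-sample $L^q$ bound. It holds at every horizon and allows the schedule to depend on the whole particle history.
* Theorem 3.3 and Corollary 3.4 treat their ancestor-counting rule unchanged. For almost every threshold, the mean squared error is $O(n/N)$ as long as $n\log^4(2n)\le N$.
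* Theorem 4.1 shows that "almost every" cannot be replaced by "every". At a critical threshold the mean squared error can have order $n^2/N$.
* Theorem 3.2 shows that a one-line change of the rule gives the rate $\sqrt{n/N}+n/N$ for every threshold.

Section 2 describes the two rules, Section 3 states the upper bounds and a central limit theorem, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2. TWO ADAPTIVE BACKWARD-SAMPLING RULES

Fix an initial proposal density $\nu$, proposal transition densities $p_n$ and positive adjustment multipliers $\vartheta_n$. Put
$$w_n\langle\rho\rangle(x,x')=\frac{\ell_n(x,x')}{\vartheta_n(x)^{\rho}\,p_n(x,x')},\qquad\rho\in\{0,1\}.$$
Particle $i$ of generation $n$ carries a state $\xi_n^i$, a weight $\omega_n^i$, a statistic $\tau_n^i$ and an *Enoch index* $E_n^i$. Initially the $\xi_0^i$ are independent draws from $\nu$, and
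$$\omega_0^i=(\chi/\nu)(\xi_0^i),\qquad \tau_0^i=h_0(\xi_0^i),\qquad E_0^i=i.$$
Let $\mathcal F_n$ be generated by all draws used to construct generations $0,\dots,n$. The binary variables $\rho_n$ and $\varepsilon_n\le\rho_n$ indicate selection and backward sampling, respectively.

**Algorithm 1 (one step of AdaSmooth, after MOA).**

1. If $\rho_n=1$, draw $I^1,\dots,I^N$ independently, choosing $j$ with probability proportional to $\omega_n^j\vartheta_n(\xi_n^j)$. Otherwise set $I^i=i$.
2. For each $i$, draw $\xi_{n+1}^i\sim p_n(\xi_n^{I^i},\cdot)$ and set $\omega_{n+1}^i=(\omega_n^i)^{1-\rho_n}w_n\langle\rho_n\rangle(\xi_n^{I^i},\xi_{n+1}^i)$.
3. Determine $\varepsilon_n$ from $\mathcal F_n$ and $I^1,\dots,I^N$.
4. If $\varepsilon_n=0$, set $E_{n+1}^i=E_n^{I^i}$ and $\tau_{n+1}^i=\tau_n^{I^i}+\tilde h_n(\xi_n^{I^i},\xi_{n+1}^i)$.
5. If $\varepsilon_n=1$, set $E_{n+1}^i=i$. Independently for each $i$, draw $J^i=j$ with probability proportional to $\omega_n^j\ell_n(\xi_n^j,\xi_{n+1}^i)$, and set
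$$\tau_{n+1}^i=\tfrac12\big(\tau_n^{I^i}+\tilde h_n(\xi_n^{I^i},\xi_{n+1}^i)+\tau_n^{J^i}+\tilde h_n(\xi_n^{J^i},\xi_{n+1}^i)\big).$$

Write $W_n^i=\omega_n^i/\sum_j\omega_n^j$ and $\phi_n^N=\sum_iW_n^i\delta_{\xi_n^i}$. The error of the estimator is
$$\mathrm{err}_n=\sum_{i=1}^NW_n^i\tau_n^i-\phi_{0:n}h_n.$$

Particles with the same Enoch index form a *family*. At a selection time $n$, let $K_n$ be the number of families hit by $I^1,\dots,I^N$. The rule of MOA uses this *observed* number:
$$\varepsilon_n=\rho_n\mathbf 1\{K_n<\beta N\},\qquad\beta\in(0,1).\tag{O}$$
The decision inspects the same indices $I^i$ whose contribution step 5 then halves. If $K_n$ is close to $\beta N$, this can correct sampling errors of one sign more often than those of the other.

We therefore also consider a rule based on the *predicted* number. Let $\pi_n^e$ be the total selection probability of family $e$, and set
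$$\varepsilon_n=\rho_n\mathbf 1\{\bar K_n<\beta N\},\qquad\bar K_n=\mathbb E[K_n\mid\mathcal F_n]=\sum_e\big(1-(1-\pi_n^e)^N\big).\tag{P}$$
Like $K_n$, the quantity $\bar K_n$ is computed in $O(N)$ operations.

## 3. THEORETICAL RESULTS

The following assumptions are in force throughout.

**Assumption 1.** The measures $\mu_n$, $n\ge1$, are probability measures. There is $\Lambda>1$ such that $\Lambda^{-1}\le\ell_n\le\Lambda$ for all $n$, and $w_n\langle0\rangle$, $w_n\langle1\rangle$, $\vartheta_n$ and $\chi/\nu$ are bounded above by $\Lambda$.

**Assumption 2.** Each $\rho_n$ is $\mathcal F_n$-measurable. There is an integer $d$ such that any $d$ consecutive times contain a selection time.

Assumption 1 is the strong mixing assumption of MOA. Assumption 2 covers their deterministic schedules and their effective-sample-size rule with forced selection. By linearity we take $\|h_0\|_\infty\le1$ and $\|\tilde h_k\|_\infty\le1$ for all $k$.

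We regard the initialization as a step from time $-1$, at which all particles sit at a single point $*$ with equal weights and zero statistics. For this step, take the distribution $\chi$ as reference measure on $\mathsf X_0$ and set
$$\ell_{-1}=\vartheta_{-1}=1,\qquad p_{-1}=\nu/\chi,\qquad\tilde h_{-1}(*,\cdot)=h_0,\qquad\rho_{-1}=\varepsilon_{-1}=1.$$
Assumption 1 then holds at time $-1$ too.

Fix $q\ge2$. The positive constants $c$ and $C$ may change from line to line and depend only on $\Lambda$, $d$ and $q$. Further dependence is displayed, as in $C_\beta$ or $N_0(\beta)$. No constant depends on $n$ or $N$.

### 3.1 General backward-sampling schedules

Two quantities measure how $\varepsilon_k$ depends on the indices drawn at time $k$:
$$\lambda_k=\operatorname{Var}(\varepsilon_k\mid\mathcal F_k)^{1/2},\qquad\iota_k=\max_i\mathbb P(\varepsilon_k\text{ can be altered by changing }I^i\text{ alone}\mid\mathcal F_k).$$
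Both vanish if the decision uses $\mathcal F_k$ only.

**Theorem 3.1.** *There are $c,C>0$ with the following property. Let $R\ge1$ be an integer and let $N\ge N_0(R)$. Suppose that for every $k$, almost surely on $\{\rho_k=1\}$,*
$$\mathbb P(\varepsilon_k=\dots=\varepsilon_{k+R}=0\mid\mathcal F_k)\le N^{-2}\qquad\text{and}\qquad\iota_k\le c/R.\tag{1}$$
*Then, for all $n\ge1$,*
$$\|\mathrm{err}_n\|_q\le C\sqrt R\left(\sqrt{\frac nN}+\frac nN+\frac1{\sqrt N}\sum_{k=0}^{n-1}\|\lambda_k\|_{2q}\right).$$

For a deterministic schedule with a backward step at least once every $m$ selections, we may take $R=dm$. Letting $N\to\infty$ bounds the asymptotic variance by $Cmn$. Up to constants, this recovers the combination of Theorem 3.3 and Proposition 3.4 of MOA.

### 3.2 Schedules driven by the number of ancestors

**Theorem 3.2 (predicted count).** *Under rule (P), for every $\beta\in(0,1)$, $N\ge N_0(\beta)$ and $n\ge1$,*
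$$\|\mathrm{err}_n\|_q\le\frac C{\sqrt\beta}\left(\sqrt{\frac nN}+\frac nN\right).$$

Since $|\mathrm{err}_n|\le2(n+1)$, this bound and the next extend to all $N\ge1$ if $C$ is allowed to depend on $\beta$.

For rule (O) we need the possible limits of $K_k/N$. Define
$$\mathbf L_k(x,dx')=\ell_k(x,x')\mu_{k+1}(dx'),\qquad \mathbf L_{m,k}=\mathbf L_m\cdots\mathbf L_{k-1},\qquad\Phi_{m,k}(\eta)=\frac{\eta\mathbf L_{m,k}}{\eta\mathbf L_{m,k}1},$$
where $\mathbf L_{k,k}$ is the identity. A *pattern with $r\ge1$ steps* is an integer sequence $\mathbf s=(s_0,\dots,s_r)$ with $s_0\ge-1$ and $1\le s_{j+1}-s_j\le d$.

Given a pattern and a probability measure $\eta_0$ on $\mathsf X_{s_0}$, put $\eta_j=\Phi_{s_0,s_j}(\eta_0)$. For $j<r$, let $(X_k)_{k\ge s_j}$ follow the proposal densities, started from $x$ under $\mathbb E_x$, and put
$$\Omega_j=w_{s_j}\langle1\rangle(X_{s_j},X_{s_j+1})\prod_{s_j<k<s_{j+1}}w_k\langle0\rangle(X_k,X_{k+1}),\qquad z_j=\frac{\eta_j\mathbf L_{s_j,s_{j+1}}1}{\eta_j\vartheta_{s_j}}.$$
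Define, by backward recursion,
$$f_r=\frac{\vartheta_{s_r}}{\eta_r\vartheta_{s_r}},\qquad f_j(x)=\frac{\vartheta_{s_j}(x)}{\eta_j\vartheta_{s_j}}\,\mathbb E_x\big[1-e^{-\Omega_jf_{j+1}(X_{s_{j+1}})/z_j}\big],\tag{2}$$
and set $\kappa(\eta_0,\mathbf s)=\eta_0f_0$ and $\kappa(\mathbf s)=\kappa(\phi_{s_0},\mathbf s)$. Lemma C.2 shows that, when selection follows $\mathbf s$, the number $\kappa(\mathbf s)$ is the limiting fraction of generation $s_0+1$ with descendants in generation $s_r+1$.

The *critical thresholds* at time $k\ge0$ form the finite set
$$\mathcal C_k=\{\kappa(\mathbf s):\mathbf s\text{ is a pattern ending at }k\}.$$
Let $\delta_k(\beta)$ be the distance from $\beta$ to $\mathcal C_k$.

**Theorem 3.3 (observed count).** *Under rule (O), for every $\beta\in(0,1)$, $N\ge N_0(\beta)$ and $n\ge1$,*
$$\|\mathrm{err}_n\|_q\le\frac C{\sqrt\beta}\left(\sqrt{\frac nN}+\frac nN\right)+\frac{C_\beta}{\sqrt N}\sum_{k=0}^{n-1}\frac1{(1+\sqrt N\delta_k(\beta))^2}.$$

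The last term is always $O(n/\sqrt N)$, and it is $O(n/N^{3/2})$ if $\inf_k\delta_k(\beta)>0$. With time-varying observations, critical thresholds may come arbitrarily close to $\beta$. The next result needs no separation.

**Corollary 3.4.** *For Lebesgue-almost every $\beta\in(0,1)$ there is a finite $\Gamma$, depending on $\beta$, $q$, $d$, the model and the filter parameters, such that under rule (O)*
$$\|\mathrm{err}_n\|_q\le\Gamma\left(\sqrt{\frac nN}+\frac{n\log^2(2n)}N\right)\qquad\text{for all }n,N\ge1.$$

A smaller threshold raises the error bound but lowers the cost.

**Proposition 3.5.** *Under either rule, $\mathbb E\sum_{k=0}^{n-1}\varepsilon_k\le C\beta n$ for all $N\ge N_0(\beta)$ and $n\ge1$.*

Finally, we extend Theorem 3.2 of MOA. For deterministic schedules $(\rho,\varepsilon)$, and bounded weight functions, multipliers and additive terms, that theorem states that $\sqrt N\,\mathrm{err}_n$ converges in law to a centred Gaussian variable. Denote its variance by $\sigma_n^2\langle\rho,\varepsilon\rangle$.

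**Corollary 3.6 (asymptotic normality).** *Suppose that each $\rho_k$ converges in probability to a constant $\rho_k^\infty$ as $N\to\infty$, and that $\beta$ lies outside the countable set $\bigcup_k\mathcal C_k$. Then each $\varepsilon_k$ converges in probability to a constant $\varepsilon_k^\infty$, which is the same for (O) and (P). Under both rules, with $\sigma_n^2=\sigma_n^2\langle\rho^\infty,\varepsilon^\infty\rangle$ and $n\ge1$,*
$$\sqrt N\,\mathrm{err}_n\Rightarrow\mathcal N(0,\sigma_n^2),\qquad N\,\mathbb E[\mathrm{err}_n^2]\to\sigma_n^2\le Cn/\beta.$$

Lemma 3.5 of MOA verifies the hypothesis on $\rho_k$ for the effective-sample-size rule, provided its threshold is not a limiting value of the normalized effective sample size.

## 4. LOWER BOUNDS IN A TWO-STATE MODEL

Let $\mathsf X_n=\{0,1\}$ with the uniform reference measure, and let $g(x)=\frac12+x$. Take $\chi=g$, $\ell_n(x,x')=g(x')$ and $\nu=p_n=\vartheta_n=1$, and select at every step. This is a bootstrap filter satisfying our assumptions with $\Lambda=2$ and $d=1$. Let $h_n(x_{0:n})=\sum_{k=0}^nx_k$, so that $\phi_{0:n}h_n=3(n+1)/4$. The largest critical threshold is
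$$\beta_*=1-\tfrac12\big(e^{-1/2}+e^{-3/2}\big)\approx0.585.$$

**Theorem 4.1.** *In this model the following hold for all $n\ge1$, with absolute constants $c$ and $N_0$.*

1. *Under rule (O) with $\beta=\beta_*$, we have $\mathbb E[\mathrm{err}_n]\le-cn/\sqrt N$ for all $N\ge N_0$.*
2. *Under rule (P), we have $\mathbb E[\mathrm{err}_n]\le-(n+1)/(18N)$ for all $\beta$ and $N$.*
3. *If $\beta\notin\bigcup_k\mathcal C_k$, the variance in Corollary 3.6 satisfies $\sigma_n^2\ge cn\min(n,1/\beta)$.*

Part 1 shows that the last term in Theorem 3.3 is needed. It also shows that Corollary 3.6 fails for rule (O) at $\beta_*$: the variables $\sqrt N\,\mathrm{err}_n$ are bounded in $L^2$, so they cannot have a centred limit. Note that $\beta_*$ lies between the values $0.5$ and $0.6$ used in the experiments of MOA.

Parts 2 and 3 show that both terms in Theorem 3.2 are needed, and that the factor $\beta^{-1/2}$ in the first term is sharp.

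## 5. CONCLUSIONS

The ancestor-counting rule of AdaSmooth is stable for almost every threshold, but at a critical threshold it can accumulate a bias of order $n/\sqrt N$. Using the predicted count removes this bias. At non-critical thresholds it changes neither the limiting schedule nor the asymptotic variance.

Like MOA, we assume strong mixing and a bounded gap between selections, and we have not optimized the constants. We do not know whether the logarithm in Corollary 3.4 can be removed.

# APPENDIX

## A. Introduction to the Appendix

This section sets up the notation. Section B proves Theorem 3.1, Section C studies the number of ancestors, and Sections D and E prove the remaining results. The telescoping decomposition of the error is classical (Del Moral and Guionnet, 2001; Dubarry and Le Corff, 2013). The idea that averaging two ancestors stabilizes the statistics is due to Olsson and Westerborn (2017).

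We use two standard inequalities repeatedly.

* *Burkholder.* Martingale differences satisfy $\|\sum_kX_k\|_q^2\le C\sum_k\|X_k\|_q^2$.
* *McDiarmid (1989).* Suppose a function of $N$ independent variables changes by at most $a$ when one variable is changed. Then it deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/(Na^2)}$.

### A.1 Notation

Fix the horizon $n$ and put $\Psi_k=\mathbf L_{k,n}1$. Assumption 1 gives $\sup\Psi_k\le\Lambda^2\inf\Psi_k$. Integrating $\ell_k\le\Lambda\vartheta_kp_k$ gives $\vartheta_k\ge\Lambda^{-2}$.

The distribution $\phi_{0:n}$ is that of the Markov chain started at $*$ with kernels
$$Q_k(x,dx')=\mathbf L_k(x,dx')\Psi_{k+1}(x')/\Psi_k(x).$$
Each $Q_k(x,\cdot)$ dominates $\Lambda^{-2}$ times a probability measure independent of $x$. Hence $Q_k$ contracts oscillations by the factor $1-\Lambda^{-2}$.

Let $G_k(x)$ be the expectation of $\sum_{l=k}^{n-1}\tilde h_l$ along this chain, given the state $x$ at time $k$. Then $\operatorname{osc}G_k\le2\Lambda^2$, so
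$$D_k(x,x')=\tilde h_k(x,x')+G_{k+1}(x')-G_k(x)$$
is bounded by $C$ and is centred under $Q_k(x,\cdot)$. Define
$$u_k^i=\frac{\omega_k^i\Psi_k(\xi_k^i)}{\sum_j\omega_k^j\Psi_k(\xi_k^j)},\qquad y_k^i=\tau_k^i+G_k(\xi_k^i),$$
$$S_k=\sum_iu_k^iy_k^i,\qquad V_k=\sum_iu_k^i|y_k^i-S_k|^q.$$
Then $\mathrm{err}_n=S_n-S_{-1}$ and $V_{-1}=0$.

### A.2 Blocks between selection times

Let $s<n$ be a selection time and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Let $s'$ be the minimum of $n$ and the next selection time, and put $\bar s=(s+d)\wedge n$.

Given $\mathcal F_s$, generate $N$ independent and identically distributed *trajectories*
$$(I^i,\xi_{s+1}^i,J^i,\xi_{s+2}^i,\dots,\xi_{s+d}^i)$$
by running Algorithm 1 without further selection, drawing $J^i$ whether or not it is used. The actual algorithm follows these trajectories up to time $s'$. In the filtration generated by $\mathcal F_s$ and the trajectories, $s'$ is a stopping time and $\varepsilon_s$ is known at time $s+1$.

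For $s<k\le\bar s$, define along the trajectories
$$U_k^i=\frac{\omega_k^i\Psi_k(\xi_k^i)}{\mathbb E_s[\omega_{s+1}^1\Psi_{s+1}(\xi_{s+1}^1)]},\qquad Z_k=\frac1N\sum_iU_k^i.$$
For a function $X$ of the first trajectory, put $\tilde{\mathbb E}_sX=\mathbb E_s[U_{\bar s}^1X]$. We record three facts.

**(F1)** The ratio $U_{k+1}^i/U_k^i$ is the density of $Q_k$ with respect to the proposal kernel. Thus $(U_k^i)_k$ is a martingale with mean one. Moreover $U_k^i\le C$, because $\omega_k^i\le\Lambda^d$ and the denominator equals $\mathbb E_s[\omega_k^1\Psi_k(\xi_k^1)]\ge c\inf\Psi_k$.

**(F2)** Under $\tilde{\mathbb E}_s$, the law of $(I^1,\xi_{s+1}^1)$ is proportional to $\omega_s^j\mathbf L_s(\xi_s^j,dx)\Psi_{s+1}(x)$, and so equals $u_s^jQ_s(\xi_s^j,dx)$. Later states follow the kernels $Q_k$. Given the new states, $I^1$ and $J^1$ are therefore independent, and both have the backward distribution of step 5.

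**(F3)** The probabilities of choosing $j$ in steps 1 and 5 both lie between $cu_s^j$ and $Cu_s^j$. This follows from the two-sided bounds on $\ell_s$, $\vartheta_s$ and $\Psi_s$.

**Lemma A.1.** *Let $-1\le m\le n$, and let $f$ be bounded, possibly depending on $\mathcal F_m$. On $\{\rho_m=1\}$,*
$$\mathbb E_m\big[|\phi_n^Nf-\Phi_{m,n}(\phi_m^N)f|^q\big]^{1/q}\le C\|f\|_\infty/\sqrt N.$$
*In particular, $\|\phi_n^Nf-\phi_nf\|_q\le C\|f\|_\infty/\sqrt N$ for deterministic $f$.*

*Proof.* Put $g_k=Q_k\cdots Q_{n-1}f$ and $S_k'=\sum_iu_k^ig_k(\xi_k^i)=\Phi_{k,n}(\phi_k^N)f$. In a block starting at $s$,
$$S_k'-S_s'=\frac1N\sum_iU_k^i\big(g_k(\xi_k^i)-S_s'\big)+(S_k'-S_s')(1-Z_k).$$
By (F2), $S_s'=\tilde{\mathbb E}_sg_k(\xi_k^1)$. Hence the summands are centred and bounded by $C\operatorname{osc}g_k$, and $|S_k'-S_s'|\le\operatorname{osc}g_k$. The conditional $L^q$ norm of the right-hand side is thus at most $C(1-\Lambda^{-2})^{n-k}\|f\|_\infty/\sqrt N$. Sum over $m\le s<n$ and $s<k\le\bar s$. The second claim is the case $m=-1$. ∎

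## B. Proof of Theorem 3.1

**Lemma B.1.** *There is $c_0\in(0,1)$, depending only on $\Lambda$, $d$ and $q$, such that the following holds. Let $\gamma\in(0,1/2]$ and $N\ge N_0(\gamma)$. At a selection time $s<n$, the increment $\Delta_s=S_{s'}-S_s$ satisfies*
$$\mathbb E_s|\Delta_s|^q\le CN^{-q/2}(V_s+1),\tag{3}$$
$$|\mathbb E_s\Delta_s|\le C(V_s+1)^{1/q}\big(N^{-1}+\lambda_sN^{-1/2}\big).\tag{4}$$
*If also $\iota_s\le\gamma$, then*
$$\mathbb E_s[(1+c_0\varepsilon_s)V_{s'}]\le(1+C\gamma)V_s+C\gamma^{1-q/2}.\tag{5}$$

*Proof.* For $s<k\le\bar s$, put
$$A_k^i=y_s^{I^i}-S_s+D_s(\xi_s^{I^i},\xi_{s+1}^i)+\sum_{l=s+1}^{k-1}D_l(\xi_l^i,\xi_{l+1}^i).$$
Define $B_k^i$ in the same way with $J^i$ in place of $I^i$. For $a\in\{0,1\}$, set
$$Y_k^i(a)=A_k^i+\frac a2(B_k^i-A_k^i),\qquad M_k(a)=\frac1N\sum_iU_k^iY_k^i(a).$$
Then $y_{s'}^i-S_s=Y_{s'}^i(\varepsilon_s)$ and $\Delta_s=M_{s'}(\varepsilon_s)/Z_{s'}$. By (F3),
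$$\mathbb E_s\max_{k,a}|Y_k^i(a)|^q\le C(V_s+1).\tag{6}$$
By (F2), each $M_k(a)$ is an average of conditionally independent centred variables. Hence
$$\mathbb E_s|M_k(a)|^q\le CN^{-q/2}(V_s+1).\tag{7}$$

Let $\mathcal B_\gamma=\{\max_k|Z_k-1|>\gamma\}$. Condition on one trajectory and apply McDiarmid's inequality to the others. For $N\ge C/\gamma$, the conditional probability of $\mathcal B_\gamma$ is at most $Ce^{-c\gamma^2N}$. With (6), this gives
$$\mathbb E_s\Big[\mathbf 1_{\mathcal B_\gamma}\max_{i,k,a}|Y_k^i(a)|^q\Big]\le CNe^{-c\gamma^2N}(V_s+1).\tag{8}$$

*Proof of (3).* Outside $\mathcal B_{1/2}$ we have $|\Delta_s|\le2\max_{k,a}|M_k(a)|$. On $\mathcal B_{1/2}$ we use $|\Delta_s|\le\max_{i,k,a}|Y_k^i(a)|$. Now apply (7) and (8).

*Proof of (4).* Write
$$\Delta_s=M_{s'}(\varepsilon_s)+\Delta_s(1-Z_{s'}).$$
By (3) and the Cauchy–Schwarz inequality, the second term contributes at most $C(V_s+1)^{1/q}/N$.

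The process $(M_k(\varepsilon_s))_{k\ge s+1}$ is a martingale, by (F1) and the centring of $D_k$. Optional stopping gives
$$\mathbb E_sM_{s'}(\varepsilon_s)=\mathbb E_sM_{s+1}(\varepsilon_s)=\operatorname{Cov}\big(\varepsilon_s,M_{s+1}(1)-M_{s+1}(0)\mid\mathcal F_s\big).$$
By (7), this has modulus at most $C\lambda_s(V_s+1)^{1/q}/\sqrt N$.

*Proof of (5).* We first treat a fixed decision. Write $A=A_{\bar s}^1$ and $B=B_{\bar s}^1$. For $|t|\le C$, Taylor's formula and the inequality $|x|^{q-2}\le\gamma|x|^q+\gamma^{1-q/2}$ give
$$|x+t|^q\le(1+C\gamma)|x|^q+q|x|^{q-2}xt+C\gamma^{1-q/2}.$$
Take $x=y_s^{I^1}-S_s$ and $t=A-x$. By (F2), $t$ is centred given $I^1$ under $\tilde{\mathbb E}_s$. Therefore
$$\tilde{\mathbb E}_s|B|^q=\tilde{\mathbb E}_s|A|^q\le(1+C\gamma)V_s+C\gamma^{1-q/2}.$$

Next, (F2), (F3) and Jensen's inequality yield
$$\tilde{\mathbb E}_s|A-B|^q\ge c\sum_{j,l}u_s^ju_s^l|y_s^j-y_s^l|^q-C\ge cV_s-C.$$
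Clarkson's inequality states that $|\frac{A+B}2|^q+|\frac{A-B}2|^q\le\frac12(|A|^q+|B|^q)$. So, for some $c_0\in(0,1)$,
$$\tilde{\mathbb E}_s\big|\tfrac{A+B}2\big|^q\le(1-c_0+C\gamma)V_s+C\gamma^{1-q/2}.$$
Since $(1+c_0)(1-c_0)\le1$, both values of $a$ satisfy
$$(1+c_0a)\,\mathbb E_s\big[U_{\bar s}^i|Y_{\bar s}^i(a)|^q\big]\le(1+C\gamma)V_s+C\gamma^{1-q/2}.\tag{9}$$

We now allow the decision to be random. Let $\varepsilon^{(i)}$ be the decision obtained when $I^i$ is replaced by $1$. It is conditionally independent of trajectory $i$, so (9) holds with $a=\varepsilon^{(i)}$ inside the expectation.

We have $\varepsilon_s=\varepsilon^{(i)}$ unless changing $I^i$ can alter the decision. That event is also conditionally independent of trajectory $i$, and its conditional probability is at most $\gamma$. By (6), its contribution is at most $C\gamma(V_s+1)$. Thus
$$\mathbb E_s\big[(1+c_0\varepsilon_s)U_{\bar s}^i|Y_{\bar s}^i(\varepsilon_s)|^q\big]\le(1+C\gamma)V_s+C\gamma^{1-q/2}.\tag{10}$$
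By (F1) and Jensen's inequality, $(U_k^i|Y_k^i(\varepsilon_s)|^q)_{k\ge s+1}$ is a submartingale. Hence (10) also holds with $s'$ in place of $\bar s$.

It remains to normalize and recentre. Put $V^\circ=\sum_iu_{s'}^i|y_{s'}^i-S_s|^q$. Outside $\mathcal B_\gamma$ we have $u_{s'}^i\le(1+2\gamma)U_{s'}^i/N$, and on $\mathcal B_\gamma$ we use (8). For $N\ge N_0(\gamma)$, this proves (5) with $V^\circ$ in place of $V_{s'}$. Finally,
$$V_{s'}\le(1+\gamma)V^\circ+C\gamma^{1-q}|\Delta_s|^q.$$
By (3), the last term has conditional mean at most $\gamma(V_s+1)$ for $N\ge N_0(\gamma)$. ∎

**Lemma B.2.** *Under the hypotheses of Theorem 3.1, $\mathbb E[\rho_kV_k]\le CR^{q/2}$ for all $k<n$.*

*Proof.* Let $k^+$ be the first selection time not less than $k$. This is a stopping time. Put $\mathcal G_k=\mathcal F_{k^+}$ and $\hat V_k=V_{k^+}\mathbf 1\{k^+<n\}$.

Set $R'=R+2d$ and $\gamma=c/R$. Choose $c$ so small that $\gamma\le1/2$ and $(1+C\gamma)^{R'}\le1+c_0/4$, with $C$ from (5). For all $j\ge-1$,
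$$\mathbb E[(1+c_0\varepsilon_j)\hat V_{j+1}\mid\mathcal G_j]\le(1+C\gamma)\hat V_j+C\gamma^{1-q/2}.\tag{11}$$
Indeed, this follows from (5) if $\rho_j=1$ and $j<n$. If $\rho_j=0$, then $\varepsilon_j=0$ and $\hat V_{j+1}=\hat V_j$. If $j\ge n$, the left-hand side vanishes.

Fix $k$ and let $\mathcal N=\{\varepsilon_k=\dots=\varepsilon_{k+R'-1}=0\}$. Put $H_k=1$ and $H_j=1+c_0\max_{k\le l<j}\varepsilon_l$ for $j>k$. Then $H_j$ is $\mathcal G_j$-measurable, $H_j\le2$ and $H_{j+1}\le H_j(1+c_0\varepsilon_j)$. Multiplying (11) by $H_j$ and iterating gives
$$(1+c_0)\mathbb E\hat V_{k+R'}\le(1+c_0/4)\mathbb E\hat V_k+CR^{q/2}+c_0\mathbb E[\hat V_{k+R'}\mathbf 1_{\mathcal N}].\tag{12}$$

To bound the last term, let $s=k^+$. If $\hat V_{k+R'}\ne0$, then $s'$ is a selection time and $s'\le k+2d-1<n$. On $\mathcal N$, each value $y^i-S_s$ at time $(k+R')^+$ equals some $A_{s+1}^l$ plus at most $R'+d$ bounded increments. Therefore
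$$\hat V_{k+R'}\mathbf 1_{\mathcal N}\le C\Big(\sum_l|A_{s+1}^l|^q+R^q\Big)\mathbf 1\{s<s'<n,\ \varepsilon_{s'}=\dots=\varepsilon_{s'+R}=0\}.$$
Condition on $\mathcal F_{s'}$ and use (1), and then use (6). The expectation is at most $CN^{-2}\big(N(\mathbb E\hat V_k+1)+R^q\big)$.

For $N\ge N_0(R)$, (12) now yields
$$\mathbb E\hat V_{k+R'}\le\frac{1+c_0/2}{1+c_0}\,\mathbb E\hat V_k+CR^{q/2}.$$
Since $\hat V_{-1}=0$, (11) bounds the first $R'$ values of $\mathbb E\hat V_k$ by $CR^{q/2}$. Hence $\sup_k\mathbb E\hat V_k\le CR^{q/2}$. The claim follows because $\rho_kV_k\le\hat V_k$ for $k<n$. ∎

*Proof of Theorem 3.1.* Put $\Delta_k=0$ when $\rho_k=0$. Then $\mathrm{err}_n=\sum_{k=-1}^{n-1}\Delta_k$, and $\Delta_k$ is $\mathcal G_{k+1}$-measurable. Burkholder's inequality, (3) and Lemma B.2 give
$$\Big\|\sum_k\big(\Delta_k-\mathbb E[\Delta_k\mid\mathcal G_k]\big)\Big\|_q\le C\sqrt{Rn/N}.$$
Choose $c$ and $N_0(R)$ so that Lemma B.2 also applies with exponent $2q$. Jensen's inequality then gives $\|\rho_k(V_k+1)^{1/q}\|_{2q}\le C\sqrt R$. By (4) and Hölder's inequality,
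$$\|\mathbb E[\Delta_k\mid\mathcal G_k]\|_q\le C\sqrt R\big(N^{-1}+\|\lambda_k\|_{2q}N^{-1/2}\big).$$
Sum over $k$, noting that $\lambda_{-1}=0$. ∎

## C. The number of distinct ancestors

Formula (2) is the survival recursion of a Poisson branching process, and the order $1/r$ below is that of Kolmogorov's estimate for critical branching. See Jacob, Murray and Rubenthaler (2015) for related bounds on particle genealogies.

**Lemma C.1.** *For every $\eta_0$ and every pattern $\mathbf s$ with $r$ steps,*
$$\frac1{1+Cr}\le\kappa(\eta_0,\mathbf s)\le\frac2{r+2}.$$

*Proof.* Put $a_j=\eta_jf_j$ and $\zeta_j=\Omega_jf_{j+1}(X_{s_{j+1}})/z_j$. Draw the starting point $X_{s_j}$ from the law proportional to $\vartheta_{s_j}\eta_j$. Then
$$a_r=1,\qquad\mathbb E\zeta_j=a_{j+1},\qquad a_j=\mathbb E[1-e^{-\zeta_j}].$$
By Jensen's inequality, $a_j\le1-e^{-a_{j+1}}\le a_{j+1}/(1+a_{j+1}/2)$. Thus $1/a_j\ge1/a_{j+1}+1/2$, which gives the upper bound.

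For the lower bound, note that $f_j\le C$ and $z_j\ge c$, so $\zeta_j\le C$. For $j<r$, the function $f_j$ is therefore within constant factors of
$$\vartheta_{s_j}(x)\,\mathbb E_x\zeta_j=\mathbf L_{s_j,s_{j+1}}f_{j+1}(x)/z_j.$$
The supremum of this function is at most $\Lambda^2$ times its infimum. Hence $\sup f_j\le Ca_j$, and this also holds for $j=r$.

It follows that $\zeta_j\le Ca_{j+1}$. Since $1-e^{-t}\ge t/(1+t)$, we obtain $a_j\ge a_{j+1}/(1+Ca_{j+1})$, that is, $1/a_j\le1/a_{j+1}+C$. ∎

Call a pattern *realized* if its entries are consecutive selection times, and let $\mathbf 1_{\mathbf s}$ be the indicator of this event. Let $K(\mathbf s)$ count the members of generation $s_0+1$ with descendants in generation $s_r+1$. Put $\bar K(\mathbf s)=\mathbb E[K(\mathbf s)\mid\mathcal F_{s_r}]$.

**Lemma C.2.** *Let $\mathbf s$ have $r$ steps, and let $K'$ be either $K(\mathbf s)$ or $\bar K(\mathbf s)$. Then*
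$$\mathbb E\big[\mathbf 1_{\mathbf s}|K'/N-\kappa(\phi_{s_0}^N,\mathbf s)|^q\mid\mathcal F_{s_0}\big]\le C_rN^{-q/2},\tag{13}$$
$$\mathbb E\big[\mathbf 1_{\mathbf s}|K'/N-\kappa(\mathbf s)|^q\big]\le C_rN^{-q/2}.\tag{14}$$

*Proof.* For (13), take $\eta_0=\phi_{s_0}^N$ and condition on $\mathcal F_{s_0}$ throughout. For (14), take $\eta_0=\phi_{s_0}$. Write $X\approx X'$ if $\mathbf 1_{\mathbf s}(X-X')$ has $L^q$ norm at most $C_r/\sqrt N$. In both cases, Lemma A.1 gives $\phi_{s_j}^Nf\approx\eta_jf$ for every $f$ that is determined by $\eta_0$ and bounded by $C$.

In this proof, group the particles into families $e$ according to their ancestor in generation $s_0+1$. For $f\ge0$, put $\Theta_0(f)=\phi_{s_0}^Nf$ and, for $j\ge1$,
$$\Theta_j(f)=\frac1N\sum_e\Big[1-\exp\Big(-N\sum_{i\in e}W_{s_j}^if(\xi_{s_j}^i)\Big)\Big].$$
We use the elementary bounds
$$|\Theta_j(tf)-\Theta_j(f)|\le|t-1|\,\|f\|_\infty,\qquad0\le e^{-Nx}-(1-x)^N\le x,\tag{15}$$
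valid for $t\ge0$ and $0\le x\le1$.

McDiarmid's inequality gives $K(\mathbf s)/N\approx\bar K(\mathbf s)/N$. The formula for the conditional mean in (P), together with (15), gives
$$\bar K(\mathbf s)/N\approx\Theta_r\big(\vartheta_{s_r}/\phi_{s_r}^N\vartheta_{s_r}\big)\approx\Theta_r(f_r).$$
Also $\Theta_0(f_0)\approx\eta_0f_0$. It therefore suffices to show that $\Theta_{j+1}(f_{j+1})\approx\Theta_j(f_j)$ for $j<r$.

Use the independent trajectories of Section A.2 started at $s_j$, evaluated at the deterministic time $s_{j+1}$. They agree with the algorithm when $\mathbf s$ is realized. Their average weight $\bar\omega$ has conditional mean $\phi_{s_j}^N\mathbf L_{s_j,s_{j+1}}1/\phi_{s_j}^N\vartheta_{s_j}$, so $\bar\omega\approx z_j$. By (15),
$$\Theta_{j+1}(f_{j+1})\approx\frac1N\sum_e\Big[1-\prod_{i\in e}\exp\big(-\omega_{s_{j+1}}^if_{j+1}(\xi_{s_{j+1}}^i)/z_j\big)\Big].$$
Changing one trajectory changes the right-hand side by at most $2/N$. So we may replace it by its conditional mean given $\mathcal F_{s_j}$.

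Put $t=\eta_j\vartheta_{s_j}/\phi_{s_j}^N\vartheta_{s_j}$, so that $t\approx1$. If $j=0$, each trajectory is its own family, and the conditional mean is $\Theta_0(tf_0)$. If $j\ge1$, independence shows that the conditional mean is
$$\frac1N\sum_e\big[1-(1-x_e)^N\big],\qquad x_e=t\sum_{i\in e}W_{s_j}^if_j(\xi_{s_j}^i),\qquad\sum_ex_e\le1.$$
In both cases, (15) shows that it is $\approx\Theta_j(f_j)$. ∎

**Lemma C.3.** *Under rule (O), $\iota_k\le C_\beta/\sqrt N$ at every selection time.*

*Proof.* We may assume that $k\ge0$ and that $N$ is large. Condition on $\mathcal F_k$. Let $K^-$ be the number of families hit by the $N-1$ draws other than $I^i$. Changing $I^i$ can alter the decision only if $K^-=\lceil\beta N\rceil-1$. If $\bar K_k\le\beta N/2$, McDiarmid's inequality bounds the probability of this by $2e^{-c_\beta N}$.

Suppose that $\bar K_k>\beta N/2$. We have $\bar K_k\le\sum_e\min(1,N\pi_k^e)$. The families with $N\pi_k^e<\beta/8$ contribute at most $\beta N/8$ to this sum, and so do those with $N\pi_k^e>8/\beta$. Hence at least $\beta N/4$ families satisfy $\beta/8\le N\pi_k^e\le8/\beta$. Form $\lfloor\beta N/8\rfloor$ disjoint pairs of such families.

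Each pair receives exactly two of the $N-1$ draws with probability at least $c_\beta$. By McDiarmid's inequality, at least $c_\beta'N$ pairs do so, except with exponentially small probability.

Now reveal, for each draw, the pair in which it falls, if any. Reveal also its family, unless it falls in a pair receiving exactly two draws. Given this information, $K^-$ is a constant plus a sum of independent Bernoulli variables. There is one for each pair with two draws, indicating that both its families are hit, and the parameters lie in $[c_\beta,1/2]$.

A sum of independent Bernoulli variables with variance $v$ has characteristic function bounded in modulus by $e^{-v(1-\cos t)}$. By Fourier inversion, its atoms are at most $C/\sqrt v$. Here $v\ge c_\beta N$, and the claim follows. ∎

## D. Proofs of the results in Section 3.2

Throughout this section, $r=\lceil4/\beta\rceil$ and $R=dr$. Lemma C.1 gives $\kappa(\eta_0,\mathbf s)<\beta/2$ for every pattern with $r$ steps.

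Suppose that $\mathbf s$ is a realized pattern ending at $k$, and that no backward step occurs strictly between $s_0$ and $k$. Then the Enoch families at time $k$ are unions of the families defined by $\mathbf s$. Therefore
$$K_k\le K(\mathbf s),\qquad\bar K_k\le\bar K(\mathbf s),\tag{16}$$
with equality if $\varepsilon_{s_0}=1$.

### D.1 Proof of Theorem 3.2

We verify the first condition in (1) for both rules. Let $k$ be a selection time, and let $\mathbf s$ consist of $k$ and the next $r$ selection times. There are $d^r$ possibilities for $\mathbf s$.

If $\varepsilon_k=\dots=\varepsilon_{k+R}=0$, then (16) gives $K(\mathbf s)\ge\beta N$ under (O), and $\bar K(\mathbf s)\ge\beta N$ under (P). By (13) with exponent $6$ and a union bound, this has conditional probability at most $C_\beta N^{-3}$. That is at most $N^{-2}$ for $N\ge N_0(\beta)$.

Under (P) we have $\iota_k=\lambda_k=0$. Since $R\le5d/\beta$, Theorem 3.1 gives the result. ∎

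### D.2 Proof of Theorem 3.3

Section D.1 and Lemma C.3 verify (1) for $N\ge N_0(\beta)$. Write $\delta=\delta_k(\beta)$. By Theorem 3.1, it remains to show that
$$\|\lambda_k\|_{2q}\le C_\beta(1+\sqrt N\delta)^{-2}.\tag{17}$$
Since $\lambda_k\le1$, we may assume that $\sqrt N\delta\ge1$.

If $\rho_k=0$, then $\lambda_k=0$. If $\rho_k=1$, McDiarmid's inequality gives
$$\lambda_k^2\le\mathbb P\big(\varepsilon_k\ne\mathbf 1\{\bar K_k<\beta N\}\mid\mathcal F_k\big)\le2e^{-2(\bar K_k-\beta N)^2/N}.$$
So $\lambda_k\le\sqrt2e^{-N\delta^2/4}$ outside the event $\mathcal A=\{\rho_k=1,\ |\bar K_k/N-\beta|<\delta/2\}$.

On $\mathcal A$, let $m\ge-1$ be the last backward-sampling time before $k$. There are two cases.

* If $(m,k]$ contains at most $r$ selection times, let $\mathbf s$ be the realized pattern from $m$ to $k$. Then $\bar K(\mathbf s)=\bar K_k$ and $|\kappa(\mathbf s)-\beta|\ge\delta$.
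* Otherwise, let $\mathbf s$ be the realized pattern with $r$ steps ending at $k$. Then $\bar K(\mathbf s)/N>\beta-\delta/2$ by (16). Also $\kappa(\mathbf s)<\beta$, so $\kappa(\mathbf s)\le\beta-\delta$.

In both cases $|\bar K(\mathbf s)/N-\kappa(\mathbf s)|\ge\delta/2$. At most $rd^r$ patterns can arise, so (14) with exponent $4q$ gives $\mathbb P(\mathcal A)\le C_\beta(\sqrt N\delta)^{-4q}$. This proves (17). ∎

### D.3 Proof of Corollary 3.4

Fix $\beta_0>0$. Let $\mathsf m_n$ be the measure that places a unit mass at each point of $\mathcal C_k\cap[\beta_0/2,1]$, for each $0\le k<n$. By Lemma C.1, only patterns with at most $4/\beta_0$ steps contribute. Hence $\mathsf m_n(\mathbb R)\le C_{\beta_0}n$.

Consider the maximal function
$$\mathsf m_n^*(\beta)=\sup_{t>0}\frac{\mathsf m_n([\beta-t,\beta+t])}{2t}.$$
For $\beta\ge\beta_0$,
$$\sum_{k<n}\frac1{(1+\sqrt N\delta_k(\beta))^2}\le\int\frac{\mathsf m_n(dx)}{(1+\sqrt N|x-\beta|)^2}+\frac{4n}{\beta_0^2N}\le\frac{2\mathsf m_n^*(\beta)}{\sqrt N}+\frac{4n}{\beta_0^2N}.$$
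The last step integrates over the level sets of the integrand, which are intervals centred at $\beta$.

The Hardy–Littlewood inequality states that $\operatorname{Leb}\{\mathsf m_n^*>t\}\le3\mathsf m_n(\mathbb R)/t$. Apply it with $n=2^j$ and $t=j^22^j$. The Borel–Cantelli lemma, monotonicity in $n$, and the almost-everywhere finiteness of each $\mathsf m_n^*$ give
$$\sup_{n\ge1}\frac{\mathsf m_n^*(\beta)}{n\log^2(2n)}<\infty\qquad\text{for almost every }\beta.$$
Insert this in Theorem 3.3, and use $|\mathrm{err}_n|\le2(n+1)$ for $N<N_0(\beta)$. Finally let $\beta_0\downarrow0$ along a sequence. ∎

### D.4 Proof of Proposition 3.5

We may assume that $\beta\le1/4$. Let $C_1$ be the constant in Lemma C.1. For a backward-sampling time $k\in[0,n)$, let $m\ge-1$ be the preceding one, and let $\mathbf s$ be the realized pattern from $m$ to $k$.

The gaps $k-m$ sum to at most $n$. Hence at most $4C_1\beta n$ of them exceed $1/(4C_1\beta)$.

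For any other gap, Lemma C.1 gives $\kappa(\mathbf s)\ge2\beta$, while $K(\mathbf s)$ or $\bar K(\mathbf s)$ is below $\beta N$. By (14) and a union bound, such a gap ends at a given $k$ with probability at most $C_\beta/N$. The expected total is at most $4C_1\beta n+C_\beta n/N$, which proves the claim for $N\ge N_0(\beta)$. ∎

### D.5 Proof of Corollary 3.6

Define $\varepsilon^\infty$ recursively, starting from $\varepsilon_{-1}^\infty=1$. If $\rho_k^\infty=0$, put $\varepsilon_k^\infty=0$. Otherwise let $m<k$ be the last time with $\varepsilon_m^\infty=1$, let $\mathbf s$ list the selection times of $\rho^\infty$ in $[m,k]$, and put $\varepsilon_k^\infty=\mathbf 1\{\kappa(\mathbf s)<\beta\}$. Since $\kappa(\mathbf s)\ne\beta$, induction and (14) give $\mathbb P(\varepsilon_k\ne\varepsilon_k^\infty)\to0$ under both rules.

As in Del Moral, Doucet and Jasra (2012), run the adaptive algorithm and the algorithm with schedule $(\rho^\infty,\varepsilon^\infty)$ on the same random numbers. Their outputs at time $n$ agree with probability tending to one. The central limit theorem now follows from Theorem 3.2 of MOA.

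Our Theorems 3.2 and 3.3 with $q=4$ show that $N\,\mathrm{err}_n^2$ is uniformly integrable, so the second moments converge. The same theorems with $q=2$ bound the limit by $Cn/\beta$, since every $\delta_k(\beta)$ is positive. ∎

## E. Proof of Theorem 4.1

In this model all states $\xi_k^i$ are independent fair bits. At time $k$, the indices $I^i$ and $J^i$ are independent draws with probabilities $W_k^j$, and they are independent of the new states. Put
$$T_k=\sum_iW_k^i\tau_k^i,\qquad v_k=\sum_iW_k^i(\tau_k^i-T_k)^2,\qquad O_k=\frac1N\sum_i\tau_k^{I^i}-T_k.$$
Given $\mathcal F_k$, the variable $O_k$ has mean zero and variance $v_k/N$. Write $\tau_k^i=\tilde\tau_k^i+\xi_k^i$, where $\tilde\tau_k^i$ is the inherited part.

If $A$ particles of a generation are in state $1$, their total normalized weight is $\mathsf p(A/N)$, where $\mathsf p(a)=3a/(1+2a)$. Since $A$ is binomial with parameters $(N,1/2)$ and $\mathsf p''\le-4/9$,
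$$m_N:=\mathbb E\,\mathsf p(A/N)\le\frac34-\frac1{18N}.$$
Averaging over the new states and the backward indices gives
$$\mathbb E[T_{k+1}-T_k\mid\mathcal F_k]=m_N-\tfrac12\mathbb E[\varepsilon_kO_k\mid\mathcal F_k].\tag{18}$$

For a pattern with $r$ steps, (2) gives $\kappa(\mathbf s)=\kappa_r$, where
$$\kappa_0=1,\qquad\kappa_{r+1}=1-\tfrac12\big(e^{-\kappa_r/2}+e^{-3\kappa_r/2}\big).$$
This sequence is strictly decreasing, and $\kappa_1=\beta_*$.

### E.1 Proof of part 1

*Steps that do not follow a backward step.* Apply (14) and (16) to the pattern $(k-2,k-1,k)$. Since $\kappa_2<\beta_*$,
$$\mathbb P(\varepsilon_{k-1}=\varepsilon_k=0)\le C/N,\qquad k\ge1.\tag{19}$$
Together with $\varepsilon_{-1}=1$, this gives $\sum_{k=0}^{n-1}\mathbb E\varepsilon_{k-1}\ge n/3$ for large $N$.

The functions $\Psi_k$ and $G_k$ are constant here, so Lemma B.2 with $q=2$ gives $\mathbb Ev_k\le C$. As $O_k$ is conditionally centred, (19) and the Cauchy–Schwarz inequality yield
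$$\big|\mathbb E[(1-\varepsilon_{k-1})\varepsilon_kO_k]\big|=\big|\mathbb E[(1-\varepsilon_{k-1})(1-\varepsilon_k)O_k]\big|\le C/N.\tag{20}$$

*Steps that follow a backward step.* Let $N_j$ be the number of offspring of particle $j$ of generation $k$. Then
$$O_k=\sum_j(N_j/N-W_k^j)(\tilde\tau_k^j+\xi_k^j).$$
The pairs $(\xi_k^j,N_j)$ are exchangeable in $j$. Jointly, they are independent of $\varepsilon_{k-1}$ and $(\tilde\tau_k^j)_j$.

On $\{\varepsilon_{k-1}=1\}$ the families are singletons, so $\varepsilon_k=\mathbf 1\{K<\beta_*N\}$ with $K=\#\{j:N_j>0\}$. The numbers $\mathbb E[\mathbf 1\{K<\beta_*N\}(N_j/N-W_k^j)]$ are equal and sum to zero, so they vanish. The inherited parts therefore contribute nothing.

Let $A$ count the particles of generation $k$ in state $1$, and let $B$ count their offspring. We obtain
$$\mathbb E[\varepsilon_{k-1}\varepsilon_kO_k]=b_N\,\mathbb E\varepsilon_{k-1},\qquad b_N=\mathbb E\big[\mathbf 1\{K<\beta_*N\}\big(B/N-\mathsf p(A/N)\big)\big].\tag{21}$$

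*The size of $b_N$.* Given $A$, the variable $B$ is binomial with parameters $(N,\mathsf p(A/N))$. Hence
$$\sqrt N\big(A/N-\tfrac12,\ B/N-\mathsf p(A/N)\big)\Rightarrow(Z_1,Z_2),$$
where $Z_1$ and $Z_2$ are independent centred Gaussian variables and $\operatorname{Var}Z_2=3/16$.

We use the classical occupancy theorem (Weiss, 1958). Suppose that $b$ balls fall uniformly into $a$ boxes, with $a\to\infty$ and $b/a\to t\in(0,\infty)$. Then the number of occupied boxes, centred at $a(1-e^{-b/a})$ and divided by $\sqrt a$, converges in law to $\mathcal N(0,e^{-t}-(1+t)e^{-2t})$.

Given $(A,B)$, the variable $K$ is the sum of two independent occupancy counts: $B$ balls in $A$ boxes, and $N-B$ balls in $N-A$ boxes. Their total centring is $NF(A/N,B/N)$, where
$$F(a,b)=a\big(1-e^{-b/a}\big)+(1-a)\big(1-e^{-(1-b)/(1-a)}\big).$$
We have $F(\frac12,\frac34)=\beta_*$ and $\partial_bF(\frac12,\frac34)=e^{-3/2}-e^{-1/2}$. By the delta method, jointly with the preceding limit,
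$$\frac{K-\beta_*N}{\sqrt N}\Rightarrow Z=c_1Z_1-\big(e^{-1/2}-e^{-3/2}\big)Z_2+Z_3.$$
Here $c_1$ is a real constant, and $Z_3$ is a centred Gaussian variable independent of $(Z_1,Z_2)$.

The variables $\sqrt N(B/N-\mathsf p(A/N))$ are bounded in $L^2$. Therefore
$$\sqrt N\,b_N\to\mathbb E[Z_2\mathbf 1\{Z<0\}]=\frac{3\,(e^{-1/2}-e^{-3/2})}{16\sqrt{2\pi\operatorname{Var}Z}}>0.$$

Summing (18) and using (20), (21) and $m_N\le3/4$, we get
$$\mathbb E[\mathrm{err}_n]\le-\frac{n\,b_N}6+\frac{Cn}N\le-\frac{cn}{\sqrt N}$$
for all large $N$, uniformly in $n$. ∎

### E.2 Proof of parts 2 and 3

We work under rule (P), which has the same $\sigma_n^2$ as rule (O). The last term of (18) now vanishes, so $T_k-(k+1)m_N$ is a martingale started from $T_{-1}=0$. Hence $\mathbb E[\mathrm{err}_n]=(n+1)(m_N-3/4)$, which proves part 2.

Given $\mathcal F_k$, the variables $\tilde\tau_{k+1}^i$ are independent and identically distributed, with variance $v_k/(1+\varepsilon_k)$. They are also independent of the new states. Since $1/N\le\sum_i(W_{k+1}^i)^2\le3/N$,
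$$\operatorname{Var}(T_{k+1}\mid\mathcal F_k)\ge\frac{v_k}{2N},\qquad\mathbb E[v_{k+1}\mid\mathcal F_k]=\big(1-O(1/N)\big)\frac{v_k}{1+\varepsilon_k}+\frac3{16}+o(1).$$

The limiting schedule has a backward step exactly when $r_*$ divides $k+1$, where $r_*=\min\{r:\kappa_r<\beta\}$. Lemma C.1 gives $r_*\ge c/\beta$. As $v_k\le(k+1)^2$, we may let $N\to\infty$ in the recursion, which gives
$$\lim_{N\to\infty}\mathbb Ev_k\ge\tfrac3{16}\big(1+(k\bmod r_*)\big).$$
By orthogonality of martingale increments and Corollary 3.6,
$$\sigma_n^2\ge\frac3{32}\sum_{k=0}^{n-1}\big(1+(k\bmod r_*)\big)\ge cn\min(n,1/\beta).$$
This proves part 3. ∎
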